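# Competitive Capacity of Line Networks: The Exact Worst-Case Ratio for Every Number of Hops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider rateless communication without feedback over a line of $D$ independent memoryless links, each an unknown member of a finite family of finite-alphabet channels. A code that knows the links can pipeline the message at the capacity of the weakest one. We ask what fraction of this rate a single code can guarantee without that knowledge, where rate is measured through the expected decoding time of a long message. If the channels share a capacity-achieving input distribution, we show that a fraction $\alpha_D$ is always achievable, where $\alpha_D$ is the zero of the $D$th Picard iterate of $\phi'=-1/\phi$, $\phi(0)=1$. Thus $\alpha_1=1$, $\alpha_2=1-1/e$, and $\alpha_D$ decreases to $1/2$. For other families, the guarantee is multiplied by the ratio achievable on a single link with fixed decoding times. For every $D$, the constant $\alpha_D$ is best possible in the worst case over families. Random matrix channels with large alphabets come arbitrarily close to it, whatever the relays compute. The converse shows that, over these channels, a relay can forward almost nothing beyond the input letters that it can list-decode.

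## I. Introduction

A cascade of noisy channels is the simplest network with relays. When the channels are known, its capacity is that of the weakest link. The message is cut into short chunks, and each relay decodes one chunk while forwarding the previous one. When the channels are unknown and the rate must be fixed in advance, each link can be treated as a compound channel [3], [7]. The resulting code is slow even when all the links turn out to be good.

On a single link, rateless codes remove this drawback, since the receiver can stop as soon as it has heard enough [4]. Langberg and Sabag [1] proposed to judge such codes by their *competitive ratio*. This is the fraction of the capacity of the actual channel that the code attains, in the worst case over a family of channels. They gave a max-min expression for it over time-varying input distributions. When one input distribution is optimal for the whole family, the ratio is $1$.

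In this work, we study the competitive ratio of a cascade. Here pipelining and rateless operation conflict. A pipeline needs each chunk to be decoded early, so the sender must decide how much redundancy to spend on it before moving on. A rateless code postpones this decision, but the relay then decodes nothing until the end. A node can learn all the upstream links at negligible cost. Without feedback, it cannot learn the link on which it transmits.

### A. Our results and related work

We determine the worst-case cost of this conflict for every number of hops $D$, for finite families of discrete memoryless channels and in the limit of long messages. Theorem 1 gives constants

$$\alpha_1=1,\qquad \alpha_2=1-\tfrac1e\approx0.632,\qquad \alpha_3\approx0.551,\qquad \alpha_D\downarrow\tfrac12$$

with two properties. First, whatever ratio a family admits on one link with fixed decoding times, it admits $\alpha_D$ times that ratio on $D$ links. In particular, any finite family of binary symmetric channels can be used at more than half of the end-to-end capacity on a line of any length. Second, no larger constant has this property, even for families in which the uniform input is optimal for every channel. The converse covers arbitrary causal relay operations and random decoding times.

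The converse uses particular families, whose alphabets grow as the bound is approached. We do not determine the ratio of every individual family. Section IV shows that it equals $1$ for some families, and that it is already below $1$ on two hops for any two binary symmetric channels with different positive capacities.

*1) Related work.* The competitive framework is that of [1]. It was extended to arbitrarily varying channels in [2], and both works treat a single link. From [1], [4] we use only the existence of single-link rateless codes.

Known noisy links can be replaced by bit pipes [6], and Kosut and Kliewer [7] extended this to independent compound links at fixed rates. On packet erasure networks, relays can recode without decoding and reach the min-cut ratelessly, provided that the packets are long enough for their headers to be negligible [8]; see also [9]. Our converse shows that this does not extend to general noisy links. Rateless relaying [10] and layered relaying [11], [12] have been studied for fading channels, mainly through achievable schemes. We are not aware of an earlier tight competitive ratio for a line of general noisy links.

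Two ingredients have precedents elsewhere. For $D=2$, our source divides its time as in harmonic broadcasting for video on demand [13], [14]. Our converse proves a time-sharing bound similar to that of priority encoding transmission [15], but for receivers that need not decode. Its main tool adapts the density-restoring partitions of communication complexity [16], which are related to presampling in cryptography [17], [18].

## II. Model: Competitive analysis for a line network

Let $\mathcal W=\{W_s\}_{s\in\mathcal S}$ be a finite family of distinct memoryless channels with finite alphabets $\mathcal X,\mathcal Y$ and capacities $C_s>0$. The word *family* always refers to such a collection. Information is measured in bits, and $[n]=\{1,\dots,n\}$.

The network has nodes $0,1,\dots,D$. Node $0$ is the source and node $D$ is the terminal. Link $j$ leads from node $j-1$ to node $j$ and is the channel $W_{s_j}$. All links are used once per time step, with independent noise. The state vector $\mathbf s=(s_1,\dots,s_D)\in\mathcal S^D$ is fixed and is not given to any node. There is no feedback.

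### A. Code

The message $M$ is uniform on $[2^k]$. A rateless code $\mathcal C_k$ consists of:

- a source encoder $[2^k]\to\mathcal X^\infty$;
- for each relay and each time $i$, a map $\mathcal Y^{i-1}\to\mathcal X$;
- at the terminal, a stopping time $T$ of its received sequence, and an estimate $\hat M$ computed from the first $T$ received symbols.

Write $\tau_{\mathbf s}(k)=\mathbb E_{\mathbf s}[T]$ and $P_e=\max_{\mathbf s}\Pr_{\mathbf s}(\hat M\ne M)$.

Let $C(\mathbf s)=\min_jC_{s_j}$. A code designed for a known $\mathbf s$ needs expected time $(1+o(1))k/C(\mathbf s)$. Pipelining attains this time, and the strong converse [19] for the weakest link rules out anything faster.

**Definition 1.** The *competitive capacity* $\mathbf{CR}_D(\mathcal W)$ is the supremum of

$$\limsup_{k\to\infty}\ \min_{\mathbf s\in\mathcal S^D}\frac{k/\tau_{\mathbf s}(k)}{C(\mathbf s)}$$

over all sequences of codes with $P_e\to0$.

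Some families already incur a loss on one link, because their channels prefer different inputs. The next definition accounts for this loss. Let $I_s(p)$ be the mutual information of $W_s$ under the input distribution $p$.

**Definition 2.** A positive tuple $(R_s)_{s\in\mathcal S}$ is a *single-link tuple* if there is a piecewise constant schedule of input distributions $p(u)$, $u\ge0$, with

$$\int_0^{1/R_s}I_s(p(u))\,du\ge1\qquad\text{for all }s.$$

Let $\gamma(\mathcal W)$ be the supremum of $\min_sR_s/C_s$ over these tuples.

The max-min expression of [1, Theorem 1] optimizes over such schedules, so $\gamma(\mathcal W)$ is at least its value. If the channels share a capacity-achieving input distribution, then $\gamma(\mathcal W)=1$. Random coding according to the schedule, followed by expurgation, gives the following.

**Fact 1** ([4], [1, Section V]). *Let $(R_s)$ be a single-link tuple and let $\delta>0$. There are encoders $\{0,1\}^b\to\mathcal X^\infty$ such that, for every $s$, a receiver that knows $s$ can decode from the first $\lceil(1+\delta)b/R_s\rceil$ outputs of $W_s$, with maximal error probability tending to $0$ as $b\to\infty$.*

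## III. Main results

We first describe two simple schemes. We then introduce the recursion that gives the optimal constants.

### A. Simple lower bound

Suppose that each relay decodes the entire message before it starts to transmit. The decoding times of the links add up, and we obtain

$$\mathbf{CR}_D(\mathcal W)\ge\gamma(\mathcal W)/D.$$

Alternatively, the nodes can guess the end-to-end capacity, run a pipeline at that rate, and then start again with half the guess. When the channels share an optimal input, this gives a ratio of $1/4$ for every $D$. The first scheme leaves most links idle, and the second discards what was received in unsuccessful rounds. The optimal scheme gives each chunk its own rateless code, and protects early chunks more heavily than late ones.

### B. The worst-case competitive capacity

Let $\phi_0\equiv1$ and $\alpha_0=\infty$. For $d\ge1$, define

$$\phi_d(x)=1-\int_0^x\frac{dz}{\phi_{d-1}(z)},\qquad 0\le x<\alpha_{d-1},\tag{1}$$

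and let $\alpha_d$ be the zero of $\phi_d$. For example, $\phi_1(x)=1-x$ and $\phi_2(x)=1+\ln(1-x)$.

**Proposition 1.** *For every $d\ge1$, the function $\phi_d$ is strictly decreasing, satisfies $\phi_d\le\phi_{d-1}$, and has a unique zero $\alpha_d<\alpha_{d-1}$. Moreover,*

$$\tfrac12<\alpha_d\le\tfrac12+2e^{-d/4}.$$

Proposition 1 is proved in Appendix A.

To interpret (1), suppose that we aim at the ratio $\alpha$. Label the parts of the message by $x\in[0,\alpha]$, with $x=0$ sent last. Consider a node $d$ hops from the terminal, and normalize time so that the deadline is $1$ if no weaker link lies ahead. Then $\phi_d(x)$ is the latest time at which the node can begin to send part $x$.

Indeed, if the next link is slower by a factor $\theta$, the next node needs part $x$ by time $\theta\phi_{d-1}(x)$. So by time $1$, part $x$ must have received enough redundancy for $\theta=1/\phi_{d-1}(x)$. Doing this for all parts in $[0,x]$ takes the time given by the integral in (1). The source cannot begin before time $0$, which forces $\alpha\le\alpha_D$.

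This reasoning assumes that relays forward only what they decode. We show that nothing better is possible, asymptotically, over the following channels, a version of the finite-field matrix channels used in network coding [20].

**Definition 3.** For integers $1\le s\le\ell$, the *matrix channel with $s$ rows* maps $x\in\mathbb F_2^\ell$ to $(A,Ax)$. The matrix $A\in\mathbb F_2^{s\times\ell}$ is uniform and is drawn afresh at each use.

The uniform input achieves the capacity $\mathbb E[\operatorname{rank}A]$ of this channel. The capacity lies in $(s-1,s]$, since row $i$ depends on the earlier rows with probability at most $2^{i-1-\ell}$.

**Theorem 1 (Competitive capacity of a line).** *Let $D\ge1$.*

*(a) Every family satisfies $\mathbf{CR}_D(\mathcal W)\ge\alpha_D\,\gamma(\mathcal W)$.*

*(b) For every $\epsilon>0$, there is a family of matrix channels with $\gamma(\mathcal W)=1$ and $\mathbf{CR}_D(\mathcal W)\le\alpha_D+\epsilon$.*

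*Consequently,*

$$\inf_{\mathcal W}\frac{\mathbf{CR}_D(\mathcal W)}{\gamma(\mathcal W)}=\alpha_D.$$

In our scheme, the transmission of a node depends only on the links upstream of it. The same code can therefore serve many receivers.

**Corollary 2.** *Consider a finite acyclic network of independent links with unknown states in $\mathcal S$. Suppose that every node is reachable from the source and that every path has at most $D$ links. For every $\alpha<\alpha_D\gamma(\mathcal W)$, there are rateless codes with vanishing error under which every node decodes at rate at least $\alpha$ times the capacity of its best single path from the source.*

On a multicast tree, this benchmark is the capacity available to each node.

## IV. Examples

**• Two hops.** The source gives part $x$ of the message a share of its time proportional to $1/(1-x)$, for $0\le x\le1-1/e$. The relay stays silent for the first $1/e$ of the time to its deadline, and then forwards at full speed. When $\gamma(\mathcal W)=1$, this improves the ratio $1/2$ of store-and-forward to $1-1/e$.

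**• A long line.** Far from the terminal, $\phi_d(x)$ is close to $\sqrt{1-2x}$. Let $\gamma(\mathcal W)=1$, and let $C$ be the smallest capacity upstream of a node. In the limit, the node has forwarded a fraction $(Ct/2k)^2$ of the message at time $t\le2k/C$. Its forwarding rate thus rises linearly from $0$ to $C$, which accounts for the constant $1/2$.

**• Binary inputs.** The uniform input achieves more than $94\%$ of the capacity of every binary-input channel [5]. Every binary-input family therefore has $\mathbf{CR}_D>0.47$ for all $D$. For symmetric channels the bound is $\alpha_D$. Some loss is unavoidable in this case too, as we prove in Appendix B.

**Proposition 2.** *If $\mathcal W$ consists of two binary symmetric channels with crossover probabilities $0\le p_1<p_2<1/2$, then $\mathbf{CR}_2(\mathcal W)<1$.*

**• Truncation channels.** Let $W_s$ output the first $s$ bits of an $\ell$-bit input. Each relay can pad its observation with zeros and forward it. The line then acts as a single truncation channel, so $\mathbf{CR}_D=1$. These channels have the same optimal input as the matrix channels, and the same capacities up to one bit. Thus families that behave alike on one link can differ by a factor approaching $2$ on a long line.

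## V. Proof of Theorem 1: Achievability

Fix a single-link tuple $(R_s)$, a number $\delta>0$, and an integer $B\ge1$. Split the message into chunks $i=0,\dots,B-1$ of $b=\lceil k/B\rceil$ bits each. On every link, each chunk is encoded separately by the code of Fact 1. Set

$$\mu=\frac{\alpha_D}{B+D-1},\qquad N_s=\frac{(1+2\delta)b}{R_s},$$

and define the deadlines

$$\Theta_0=\min_s\frac{N_s}{\mu},\qquad \Theta_j=\max\Big\{\Theta_{j-1},\frac{N_{s_j}}{\mu}\Big\}.$$

Node $j$ can decode a chunk once it has received $\mu\Theta_j$ symbols of its codeword, with a number of symbols to spare that is linear in $k$.

**Preamble.** Every input letter is first sent $\lceil\sqrt k\rceil$ times on every link, and node $j$ estimates $s_j$. The estimates are then passed down the line using Fact 1, padded to $\lceil\sqrt k\rceil$ bits and sent for long enough to suit the worst state. This takes $O(\sqrt k)$ steps. With probability tending to $1$, node $j$ then knows $s_1,\dots,s_j$, and hence $\Theta_{j-1}$ and $\Theta_j$. We count time from the end of the preamble.

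**Encoding.** Consider node $j<D$, and let $d=D-j$. Put $x_i=(i+d-1)\mu$, so that $x_i+\mu\le\alpha_D\le\alpha_d$. Define

$$\sigma_i=\phi_d(x_i)-\phi_d(x_i+\mu)\ \ge\ \frac{\mu}{\phi_{d-1}(x_i)}.\tag{2}$$

The inequality follows from (1), since $\phi_{d-1}$ is nonincreasing. The sum of the $\sigma_i$ telescopes and is at most $1$. The node works in two phases.

1. Before time $\Theta_j$, it sends the codeword of chunk $i$ during the interval $[\Theta_j\phi_d(x_i+\mu),\,\Theta_j\phi_d(x_i)]$. These intervals lie in $[0,\Theta_j]$ and have disjoint interiors.
2. After time $\Theta_j$, it continues all the codewords, giving chunk $i$ a fraction $\sigma_i$ of the time.

At every time $t\ge\Theta_j$, the node has therefore sent $\sigma_it$ symbols for chunk $i$. To obtain integer times, round the first-phase intervals inward and run the second phase in frames of length $\lceil\sqrt k\rceil$. Over $O(k)$ steps, each chunk loses $O(\sqrt k)$ symbols, which the spare symbols cover.

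**Decoding.** Each node decodes a chunk as soon as it has the number of symbols required by Fact 1. The terminal stops at its estimate of $\Theta_D$.

**Analysis.** There are $BD$ chunk decodings, so the probability of any error tends to $0$. We claim that, in the absence of errors,

$$\text{node $j$ holds chunk $i$ by time }\ \Theta_j\,\phi_d\big((i+d)\mu\big),\qquad d=D-j.\tag{3}$$

For $j<D$, this is the time at which the node starts to send the chunk, so (3) also shows that the encoding is feasible.

The claim holds at the source. Assume that it holds at node $j$. If $\mu\Theta_{j+1}\le\sigma_i\Theta_j$, then node $j+1$ decodes chunk $i$ in the first phase, by time

$$\Theta_j\phi_d(x_i)\le\Theta_{j+1}\phi_{d-1}(x_i).$$

Otherwise, it decodes by time $\mu\Theta_{j+1}/\sigma_i$, which is at most $\Theta_{j+1}\phi_{d-1}(x_i)$ by (2). In both cases, (3) holds at node $j+1$.

Since $\phi_0\equiv1$, the terminal holds all chunks at time $\Theta_D$. Its stopping time is $O(k)$ even when the preamble fails. Hence

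$$\tau_{\mathbf s}(k)\le\frac{(1+2\delta)(B+D-1)}{B}\cdot\frac{k}{\alpha_D\min_jR_{s_j}}+o(k).$$

Finally, $\min_jR_{s_j}\ge C(\mathbf s)\min_sR_s/C_s$. Letting $\delta\to0$ and $B\to\infty$, and optimizing the tuple, proves part (a). ∎

*Proof of Corollary 2.* During the preamble, the nodes choose paths in topological order. Each node learns the states on the paths chosen by its in-neighbors, and picks the extension with the largest minimum of $R_s$. By induction, this path maximizes that minimum among all paths from the source. If the path has $j$ links, the node acts as node $j$ above and sends the same signal on all its outgoing links. By (3) and $\phi_d\le1$, it holds the message at time $\Theta_j$. ∎

## VI. Proof of Theorem 1: Converse

Fix a rational $\beta\in(0,1)$ and an integer $L\ge1$ such that

$$\beta^L<\phi_{d-1}(\alpha_d)\qquad\text{for }2\le d\le D.\tag{4}$$

Let $\mathcal G=\{\beta^L,\dots,\beta,1\}$. Choose $\ell$ so that the numbers $\ell\beta^i$, $0\le i\le L(D-1)$, are integers greater than $1$. Let $\mathcal W$ consist of the matrix channels with these numbers of rows, and put $s_{\min}=\ell\beta^{L(D-1)}$. We identify a state with its number of rows. We will show that

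$$\beta\Big(1-\frac1{s_{\min}}\Big)\mathbf{CR}_D(\mathcal W)\le\alpha_D+\frac{7D(L+1)\sqrt\ell}{s_{\min}}.\tag{5}$$

Part (b) follows by taking $\beta$ close to $1$ and then $\ell$ large.

Fix $0<\alpha<(1-1/s_{\min})\mathbf{CR}_D(\mathcal W)$. Along an infinite sequence of $k$, there are codes with error probability $\epsilon_k\to0$ and

$$\tau_{\mathbf s}(k)\le\frac{k}{\alpha\min_js_j}\qquad\text{for all }\mathbf s.\tag{6}$$

We run one such code on many state vectors at once.

**Definition 4 (Joint experiment).** Put $s_0=\ell$. A *history* is a sequence $\mathbf h=(s_1,\dots,s_j)$, $0\le j\le D-1$, with $s_i/s_{i-1}\in\mathcal G$ for all $i$. Its *last state* is $s_j$. If $j<D-1$, its *children* are $\mathbf h\rho=(s_1,\dots,s_j,\rho s_j)$ for $\rho\in\mathcal G$. A history of length $D-1$ is completed to a state vector by $s_D=s_{D-1}$.

Draw one message $M$. For each nonempty history and each completed state vector, draw an independent infinite sequence of matrices for its last link. Let $X_{\mathbf h}$ be the infinite sequence sent by node $j$ under $\mathbf h$. If $j=D-1$, let $T_{\mathbf h}$ be the decoding time of the corresponding terminal. Otherwise, let $T_{\mathbf h}=\min_\rho T_{\mathbf h\rho}$.

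A history with last state $s$ can be continued by repeating $s$. Hence (6) gives

$$\mathbb E[T_{\mathbf h}]\le\frac{k}{\alpha s}.\tag{7}$$

A *random time* is a nonnegative integer random variable with finite mean. It need not be a stopping time. For a sequence $X$ and a random time $t$, write $X^t=(t,X_1,\dots,X_t)$. Unary coding gives $H(t)\le\mathbb E[t]+1$. Also, if $\Xi$ is independent of $(M,X)$, then $I(M;\Xi\mid X^t)\le I(M,X,t;\Xi)\le H(t)$, so that

$$H(M\mid X^t)\le H(M\mid X^t,\Xi)+H(t).\tag{8}$$

All error terms below are bounded by

$$\Delta=7(L+1)\sqrt\ell\Big(\frac{k}{\alpha s_{\min}}+1\Big)+1+(L+1)^{D-1}\epsilon_kk.$$

Put $\eta=\alpha\Delta/k$. Let $\psi_d:[0,1]\to[0,\alpha_d]$ be the inverse of $\phi_d$. The main step bounds how much of the message a node can still have left to send at a given time.

**Lemma 1.** *Let $\mathbf h$ be a history of length $D-d$ with last state $s$, and let $t\le T_{\mathbf h}$ be a random time. Then*

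$$\frac{\alpha\beta}{k}H(M\mid X_{\mathbf h}^t)\le\psi_d\Big(\frac{\alpha s\,\mathbb E[t]}{k}\Big)+d\eta.$$

For the empty history and $t=0$, the lemma gives $\alpha\beta\le\alpha_D+D\eta$. As $k\to\infty$, we have $\eta\to7(L+1)\sqrt\ell/s_{\min}$, and (5) follows.

The proof of Lemma 1 uses two further lemmas, proved afterwards. The first concerns several receivers of one signal, each of which keeps at most $\ell$ bits per channel use. It says that they retain little more information than if the sender had divided its time among them.

**Lemma 2 (Time sharing).** *Let $M$ be a finite random variable and $X$ an infinite random sequence over $\mathbb F_2^\ell$. Let $Y_1,\dots,Y_q$ be the output sequences of matrix channels with $a_1,\dots,a_q$ rows and common input $X$. Assume that all matrices are independent of each other and of $(M,X)$. Let $t\le t'$ be arbitrary random times, and let*

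$$U_r=\big(t',f_{r,t'}(Y_r^{t'})\big),$$

*where each function $f_{r,n}$ takes at most $2^{\ell n}$ values. Then there are $n_1,\dots,n_q\ge0$ with $\sum_rn_r\le\mathbb E[t'-t]$ such that, for every $r$,*

$$H(M\mid X^t)-H(M\mid U_1,\dots,U_r)\le\sum_{i\le r}a_in_i+7q\sqrt\ell\,(\mathbb E[t']+1).$$

The second lemma solves the resulting allocation problem.

**Lemma 3.** *Let $2\le d\le D$ and $0\le w\le w'\le1$. Let $m_\rho\ge0$, $\rho\in\mathcal G$, satisfy $\sum_\rho m_\rho\le w'-w$, and put $F(\rho)=\beta\sum_{\rho'\le\rho}\rho'm_{\rho'}$. Suppose that*

$$F(1)\ge\xi\qquad\text{and}\qquad F(\rho)\ge\xi-\psi_{d-1}(\rho w')\quad\text{for all }\rho\in\mathcal G.$$

*Then $\xi\le\psi_d(w)$.*

*Proof of Lemma 1.* We use induction on $d$. Put $t'=T_{\mathbf h}$, $w=\alpha s\,\mathbb E[t]/k$ and $w'=\alpha s\,\mathbb E[t']/k$. By (7), $w\le w'\le1$.

Let $d=1$, and let $\Xi$ be the matrices of the last link. The terminal's estimate is determined by $X_{\mathbf h}^t$, $\Xi$, $t'$, and the $s(t'-t)$ parity bits received after time $t$. By (8) and Fano's inequality,

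$$H(M\mid X^t_{\mathbf h})\le s\,\mathbb E[t'-t]+H(t)+H(t')+1+\epsilon_kk\le\frac k\alpha(1-w)+\Delta.$$

Since $\psi_1(w)=1-w$, the claim follows.

Let $d\ge2$. For $\rho\in\mathcal G$, let $U_\rho=X_{\mathbf h\rho}^{t'}$ be what the next relay has sent by time $t'$ when its incoming link has $\rho s$ rows. Write $U_{\le\rho}=(U_{\rho'})_{\rho'\le\rho}$. The first $n$ symbols sent by a relay are a function of its first $n$ received symbols, and take at most $2^{\ell n}$ values. Lemma 2 therefore gives numbers $n_\rho\ge0$ with $\sum_\rho n_\rho\le\mathbb E[t'-t]$.

Set $m_\rho=\alpha sn_\rho/k$, so that $\sum_\rho m_\rho\le w'-w$, and define $F$ as in Lemma 3. The conclusion of Lemma 2 becomes

$$F(\rho)\ge\frac{\alpha\beta}{k}\Big(H(M\mid X^t_{\mathbf h})-H(M\mid U_{\le\rho})\Big)-\eta.\tag{9}$$

Since $t'\le T_{\mathbf h\rho}$, the induction hypothesis gives

$$\frac{\alpha\beta}{k}H(M\mid U_{\le\rho})\le\frac{\alpha\beta}{k}H(M\mid U_\rho)\le\psi_{d-1}(\rho w')+(d-1)\eta.\tag{10}$$

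Next, let $\Xi$ be the matrices on all links downstream of these relays. It is independent of $M$ and the sequences $X_{\mathbf h\rho}$, taken jointly. From $(U_{\le1},\Xi)$, one can simulate every terminal below $\mathbf h$ up to time $t'$, and at least one of them stops at that time. There are at most $(L+1)^{D-1}$ terminals, so the probability that any of them errs is at most $(L+1)^{D-1}\epsilon_k$. Fano's inequality and (8) give

$$\frac{\alpha\beta}{k}H(M\mid U_{\le1})\le\eta.\tag{11}$$

By (9)–(11), the hypotheses of Lemma 3 hold for $\xi=\frac{\alpha\beta}{k}H(M\mid X^t_{\mathbf h})-d\eta$. Its conclusion is the required bound. ∎

*Proof of Lemma 3.* Suppose that $\xi>\psi_d(w)$. The hypotheses remain true when $\xi$ is decreased. Since $\psi_d(w)\le\alpha_d$, condition (4) lets us also assume that $\xi<\alpha_{d-1}$ and $\phi_{d-1}(\xi)\ge\beta^L$. Note that $w'>0$, because $F(1)\ge\xi>0$.

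For $z\in[0,\xi)$, let $\rho(z)$ be the smallest $\rho\in\mathcal G$ with $F(\rho)\ge\xi-z$. We claim that

$$\beta\rho(z)w'\le\phi_{d-1}(z).$$

This is clear if $\rho(z)=\beta^L$. Otherwise $\beta\rho(z)\in\mathcal G$, and

$$\xi-z>F(\beta\rho(z))\ge\xi-\psi_{d-1}(\beta\rho(z)w').$$

Thus $z<\psi_{d-1}(\beta\rho(z)w')$, which gives the claim.

The set of $z$ with $\rho(z)=\rho$ has length at most $\beta\rho m_\rho$. Therefore

$$w'-w\ge\sum_\rho m_\rho\ge\int_0^\xi\frac{dz}{\beta\rho(z)}\ge w'\int_0^\xi\frac{dz}{\phi_{d-1}(z)}=w'\big(1-\phi_d(\xi)\big).$$

It follows that $\phi_d(\xi)\ge w/w'\ge w$, contradicting $\xi>\psi_d(w)$. ∎

It remains to prove Lemma 2. Consider $n$ uses of the matrix channel $W$ with $a$ rows. Let $\nu$ be the uniform distribution on all blocks $(A_i,b_i)_{i\in[n]}$ with $A_i\in\mathbb F_2^{a\times\ell}$ and $b_i\in\mathbb F_2^a$. For $P\subseteq[n]\times\mathbb F_2^\ell$, define the event

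$$\langle P\rangle=\{A_iv=b_i\text{ for all }(i,v)\in P\},$$

and put

$$V_i(P)=\operatorname{span}\{(v,1):(i,v)\in P\}\subseteq\mathbb F_2^{\ell+1},\qquad \operatorname{rk}P=\sum_i\dim V_i(P).$$

The event $\langle P\rangle$ says that each matrix $[A_i\ b_i]$ annihilates $V_i(P)$. Hence $\nu\langle P\rangle=2^{-a\operatorname{rk}P}$. For an input block $x$ and a set $J\subseteq[n]$, write $x_J=\{(i,x_i):i\in J\}$. The channel law is then

$$W^n(\cdot\mid x)=\nu\big(\cdot\mid\langle x_{[n]}\rangle\big).$$

The next lemma refines any short function of the output so that it specifies a list of candidates at each position. At positions where the input is not on the list, the refined function says almost nothing about the input.

**Lemma 4.** *Let $f$ be a function of the output block with at most $2^{\ell n}$ values. There is a partition of the output blocks into cells $\Gamma$, with $f$ constant on each cell, and there are sets $P(\Gamma)$, such that the following holds for every input block $x$. Let*

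$$J=J(\Gamma,x)=\{i:(x_i,1)\in V_i(P(\Gamma))\}.$$

*(i) For every cell $\Gamma$ and every $K\subseteq J$,*

$$W^n(\Gamma\mid x)\le2^{\,n\sqrt\ell+a|J\setminus K|}\ \nu\big(\Gamma\mid\langle x_K\rangle\big).$$

*(ii) The cells with $\operatorname{rk}P(\Gamma)>3n\sqrt\ell$ have total probability at most $2^{-\ell n}$ under $W^n(\cdot\mid x)$.*

*Proof.* We partition each level set of $f$ greedily. Let $\Omega\neq\emptyset$ be the part not yet assigned to a cell. Choose $P$ to maximize

$$2^{(a-\sqrt\ell)\operatorname{rk}P}\ \nu\big(\Omega\cap\langle P\rangle\big).$$

Make $\Gamma=\Omega\cap\langle P\rangle$ a cell, set $P(\Gamma)=P$, and repeat. The choice $P=\emptyset$ has value $\nu(\Omega)>0$, so the cell is nonempty and the process ends.

For (i), compare $P$ with $P\cup x_{[n]}$, whose rank is $\operatorname{rk}P+n-|J|$. By maximality,

$$W^n(\Gamma\mid x)=2^{an}\nu\big(\Gamma\cap\langle x_{[n]}\rangle\big)\le2^{an-(a-\sqrt\ell)(n-|J|)}\nu(\Gamma)\le2^{n\sqrt\ell+a|J|}\nu(\Gamma).$$

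For $K\subseteq J$ we have $\Gamma\subseteq\langle P\rangle\subseteq\langle x_K\rangle$. Thus $\nu(\Gamma\mid\langle x_K\rangle)=2^{a|K|}\nu(\Gamma)$, and (i) follows.

For (ii), compare $P$ with $\emptyset$ to obtain

$$\nu(\Omega)\le2^{(a-\sqrt\ell)\operatorname{rk}P}\nu\langle P\rangle=2^{-\sqrt\ell\operatorname{rk}P}.$$

When the first cell of rank above $3n\sqrt\ell$ is chosen in a level set, the current $\Omega$ therefore has $\nu$-measure at most $2^{-3\ell n}$. All such cells of that level set lie in this $\Omega$. There are at most $2^{\ell n}$ level sets, and $W^n(\cdot\mid x)\le2^{\ell n}\nu(\cdot)$. This proves (ii). ∎

*Proof of Lemma 2.* Apply Lemma 4 to every function $f_{r,n}$. Let $\Gamma_r$ be the cell containing the first $t'$ outputs of receiver $r$, in the partition for $n=t'$. Write $W_r$ and $\nu_r$ for the corresponding block channel and uniform distribution. Define

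$$J_r=J(\Gamma_r,X^{t'}),\qquad K_r=J_r\cap\big([t]\cup J_1\cup\dots\cup J_{r-1}\big),\qquad n_r=\mathbb E|J_r\setminus K_r|.$$

The sets $J_r\setminus K_r$ are disjoint subsets of $[t']\setminus[t]$, so $\sum_rn_r\le\mathbb E[t'-t]$.

Let $Z_r=\big(t',(J_i,\Gamma_i,X_{J_i})_{i\le r}\big)$. It has finite entropy because $t'$ has finite mean, and it determines $U_1,\dots,U_r$. Therefore

$$H(M\mid X^t)-H(M\mid U_1,\dots,U_r)\le I(M;Z_r\mid X^t)\le H(Z_r\mid X^t)-H(Z_r\mid M,X,t).\tag{12}$$

We first bound the last entropy from below. A given value of $(t',\Gamma_1,\dots,\Gamma_r)$ can occur only if output blocks of a specified length fall in specified cells. The receivers are independent given $(M,X)$, so the conditional probability of that value is at most $\prod_{i\le r}W_i(\Gamma_i\mid X^{t'})$. Hence

$$H(Z_r\mid M,X,t)\ge\sum_{i\le r}\mathbb E\log\frac1{W_i(\Gamma_i\mid X^{t'})}-H(t).\tag{13}$$

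To bound $H(Z_r\mid X^t)$ from above, reveal $t'$, and then reveal $J_i$, $\Gamma_i$ and $X_{J_i}$ for $i=1,\dots,r$ in turn.

- The set $J_i\subseteq[t']$ costs at most $\mathbb E[t']$ bits.
- At this point $X_{K_i}$ is known, and $\nu_i(\cdot\mid\langle X_{K_i}\rangle)$ is a probability distribution on the cells. So $\Gamma_i$ costs at most $\mathbb E\log\big(1/\nu_i(\Gamma_i\mid\langle X_{K_i}\rangle)\big)$ bits.
- For each position $u\in J_i$, the vector $(X_u,1)$ lies in the known space $V_u(P(\Gamma_i))$. So $X_{J_i}$ costs at most $\mathbb E\operatorname{rk}P(\Gamma_i)$ bits.

At block length $n$, the rank never exceeds $(\ell+1)n$. Lemma 4(ii), summed over $n$, gives

$$\mathbb E\operatorname{rk}P(\Gamma_i)\le3\sqrt\ell\,\mathbb E[t']+\sum_{n\ge1}(\ell+1)n2^{-\ell n}\le3\sqrt\ell\,\mathbb E[t']+4.$$

Subtract (13) from the sum of these costs, and apply Lemma 4(i) to each ratio $W_i(\Gamma_i\mid X^{t'})/\nu_i(\Gamma_i\mid\langle X_{K_i}\rangle)$. The right side of (12) is then at most

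$$\sum_{i\le r}\Big(a_in_i+(4\sqrt\ell+1)\mathbb E[t']+4\Big)+H(t)+H(t')\ \le\ \sum_{i\le r}a_in_i+7q\sqrt\ell\,(\mathbb E[t']+1).$$

This proves Lemma 2 and completes the proof of Theorem 1. ∎

*Remark.* Part (b) also holds when all nodes share a random seed. Condition every entropy on the seed, apply Lemma 2 for each of its values, and average. The rest of the proof is unchanged.

## VII. Conclusions

We have determined the worst-case price of relaying over unknown memoryless links from a finite family. It is the factor $\alpha_D$, which equals $1-1/e$ for one relay and stays above $1/2$ for any number of relays. It is attained by decoding and forwarding chunks with unequal protection. Over large matrix channels, no other relay operation improves on it asymptotically.

The exact competitive capacity of individual families, such as binary symmetric channels, is left open. For those channels a relay may gain by forwarding observations that it cannot yet decode. Half-duplex relays and links that vary over time are also outside the present analysis.

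## Appendix

### A. Proof of Proposition 1

We have $\phi_1(x)=1-x$. Suppose that $\phi_{d-1}$ has its zero $\alpha_{d-1}$ in the interior of its domain. It is continuously differentiable there, so the integral in (1) diverges as $x\uparrow\alpha_{d-1}$. Thus $\phi_d$ decreases strictly from $1$ to $-\infty$, and has a unique zero $\alpha_d<\alpha_{d-1}$.

The map from $\phi_{d-1}$ to $\phi_d$ preserves the order of positive functions. Since $\phi_1\le\phi_0$, we get $\phi_d\le\phi_{d-1}$. The function $\phi_\infty(x)=\sqrt{1-2x}$ is a fixed point of this map on $[0,1/2)$, and $\phi_\infty\le\phi_0$. Hence $\phi_d\ge\phi_\infty$ there, and $\alpha_d>\alpha_{d+1}\ge1/2$.

For $x<1/2$, put $\lambda=-\frac12\ln(1-2x)$, so that $\phi_\infty(x)=e^{-\lambda}$. From (1),

$$\phi_d(x)-\phi_\infty(x)\le\int_0^x\frac{\phi_{d-1}(z)-\phi_\infty(z)}{1-2z}\,dz.$$

By induction, the left side is at most $\lambda^d/d!$. Since $\phi_d'\le-1$, we have $\alpha_d\le x+\phi_d(x)$. Taking $\lambda=d/4$ gives

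$$\alpha_d\le\tfrac12+e^{-d/4}+(e/4)^d\le\tfrac12+2e^{-d/4}.\qquad∎$$

### B. Proof of Proposition 2

Suppose that $\mathbf{CR}_2=1$. Then there is a sequence of codes with vanishing error and $\tau_{(s,s)}(k)\le(1+o(1))k/C_s$ for $s=1,2$. By the strong converse for the first link, $TC_s/k\ge1-o(1)$ with probability tending to $1$. Together, these bounds show that $TC_s/k\to1$ in probability. So under $(s,s)$, decoding succeeds with high probability by a fixed time $n_s=(1+o(1))k/C_s$.

Put $n=n_1$, and let $X$ be the first $n$ source symbols. The state vector $(1,1)$ gives $H(X)\ge k-o(k)$. Under $(2,2)$, let $Y=X\oplus Z$ and $U$ be the first $n$ symbols received by the relay and the terminal, respectively. Then

$$I(X;U)\ge k-(n_2-n)C_2-o(k)=nC_2-o(k).$$

Both $I(X;Y)$ and $I(Y;U)$ are at most $nC_2$, and $X\to Y\to U$ is a Markov chain. Hence $I(X;Y\mid U)$ and $I(Y;U\mid X)$ are $o(k)$. With $h$ the binary entropy of $p_2$, this gives

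$$H(Z\mid X,U)\ge nh-o(k),\qquad H(Y\mid U)\le nh+o(k).$$

Let $\Phi_i=(U,X^{i-1},Z^{i-1})$. We have $\sum_iH(Z_i\mid X_i,\Phi_i)\ge H(Z\mid X,U)$ and $\sum_iH(Y_i\mid\Phi_i)\le H(Y\mid U)$. Therefore

$$\sum_{i\le n}\Big(I(Z_i;X_i,\Phi_i)+I(X_i;Y_i\mid\Phi_i)\Big)=o(k).\tag{14}$$

For a law $\pi$ of two bits $(X',Z')$, let

$$G(\pi)=D_{\mathrm{KL}}\big(\pi\,\big\|\,\pi_{X'}\times\mathrm{Bern}(p_2)\big)+I_\pi(X';X'\oplus Z').$$

Since $0<p_2<1/2$, the function $G$ is continuous and vanishes only if $X'$ is constant. By compactness, for every $\epsilon>0$ there is a $c$ with $H_\pi(X')\le\epsilon+c\,G(\pi)$ for all $\pi$.

Apply this to the conditional law of $(X_i,Z_i)$ given $\Phi_i$. The mean of $G$ is the $i$th term of (14), so $\sum_iH(X_i\mid\Phi_i)=o(k)$. Consequently,

$$H(X\mid U)=H(X,Z\mid U)-H(Z\mid X,U)\le\sum_i\big(H(X_i\mid\Phi_i)+h\big)-nh+o(k)=o(k).$$

It follows that $k-o(k)\le H(X)\le nC_2+o(k)=kC_2/C_1+o(k)$, which contradicts $C_2<C_1$. ∎
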